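# Hypertranscendence and oscillating large deviations in the classical 1d Coulomb gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the one-dimensional jellium in a harmonic trap, with coupling $\alpha>0$ independent of the number of particles. Dhar, Kundu, Majumdar, Sabhapandit and Schehr found that the limiting law $F_\alpha(x)$ of the rightmost particle solves a nonlocal equation of Baxter, with eigenvalue $A(\alpha)$. We prove that, for every $\alpha>0$, this law satisfies no algebraic differential equation. In particular it has no Painlevé representation. More strongly, every polynomial relation among its real translates and their derivatives in $x$ and $\alpha$ follows from Baxter's equation. The free energy $\ln A(\alpha)$ and the scaling functions of the edge gap, the bulk gap and the index satisfy no algebraic differential equation either. We also determine, up to a factor $1+o(1)$, the probability that all particles lie to the left of a fixed interior point of the support. Its prefactor contains a non-constant periodic function of the displaced charge.

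## 1. Introduction

The Tracy–Widom (TW) distribution governs the rightmost charge of the one-dimensional log-gas. For $\beta=2$ it is a Fredholm determinant with two further properties. First, it reduces to an ordinary differential equation [1]:

$$
\mathcal F_2(x)=\exp\Big(-\int_x^\infty (y-x)q(y)^2\,dy\Big),\qquad q''=yq+2q^3,\qquad q\sim\mathrm{Ai}\ \text{ at }+\infty. \tag{1}
$$

Second, its left tail has a constant term: $\ln\mathcal F_2(x)=-|x|^3/12-\frac18\ln|x|+\text{const}+o(1)$ [2]. Correspondingly, the left large deviations of the $N$-particle gas have an expansion in $1/N$ [3].

Dhar, Kundu, Majumdar, Sabhapandit and Schehr [4, 5] identified the counterpart of the TW law for the linear Coulomb interaction, that is, for the 1d jellium. It solves

$$
F_\alpha'(x)=A(\alpha)\,e^{-x^2/2}\,F_\alpha(x+4\alpha), \tag{2}
$$

an equation introduced by Baxter [6] in his computation of the free energy. In [5] the gap and index distributions were expressed through $F_\alpha$, and the large deviations were obtained to leading exponential order. For general $\alpha$, both $F_\alpha$ and $A(\alpha)$ were computed numerically, and the authors noted the difficulty of finding them explicitly. Later work treated other backgrounds and their right tails [7], as well as the bulk gap and counting statistics [8]. To our knowledge, it has remained undecided whether either property of the TW law carries over to the jellium.

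This paper has two aims:

- to prove that no formula like (1) exists for $F_\alpha$, for the free energy, or for the gap and index distributions;
- to carry the left tail and the left large deviations through the term of order one, and to prove that this term oscillates.

Results of the first kind go back to Hölder's theorem on the Gamma function. There is now a general theory for linear difference equations with rational coefficients [9]. It does not cover (2), which mixes a shift with a derivative. We combine the independence of iterated integrals [10, 11] with a leading-term argument in the spirit of Ostrowski's work on Dirichlet series [12].

Periodic factors are known in the asymptotics of other functional-differential equations, notably from the work of de Bruijn [13] and of Kato and McLeod [14]. Theta-function oscillations occur in hole probabilities of planar Coulomb gases [15]. Here an oscillation is natural, since the jellium is crystalline at all temperatures [16]. We show that it is present for every $\alpha$ and is not given by a theta function.

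## 2. The model and the main results

As in [5], the positions $x_1,\dots,x_N$ have a density proportional to

$$
\exp\Big[-\frac{N^2}{2}\sum_i x_i^2+\alpha N\sum_{i\ne j}|x_i-x_j|\Big],\qquad \alpha>0. \tag{3}
$$

The limiting density is flat on $[-2\alpha,2\alpha]$. Let $Q(w,N)=\mathrm{Prob}(x_{\max}\le w)$. Then $F_\alpha(x)$ is the limit of $Q(w,N)$ at fixed $x=N(w-2\alpha)+2\alpha$. Section 3 shows that this limit exists, is entire in $x$, and is real-analytic in $\alpha$, as is $A(\alpha)$.

An analytic function $f$ is *differentially algebraic* if $R(x,f,f',\dots,f^{(m)})=0$ for some nonzero complex polynomial $R$. Otherwise it is *hypertranscendental*. Differentially algebraic functions include the elementary, hypergeometric, elliptic and Painlevé functions. The class is stable under algebraic operations, differentiation, indefinite integration and composition. We write $\mathcal D$ for the field of differentially algebraic meromorphic functions on $\mathbb C$.

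**a) Typical fluctuations of $x_{\max}$.**

> **Theorem 1.** Fix $\alpha>0$. The functions $x\mapsto\partial_\alpha^rF_\alpha(x+b)$, with $r\ge0$ and $b\in\mathbb R$, are algebraically independent over $\mathcal D$. So are the functions $\partial_x^k\partial_\alpha^rF_\alpha(x)$, with $k,r\ge0$.

Thus $F_\alpha$ is hypertranscendental. It also satisfies no algebraic partial differential equation in $(x,\alpha)$ and no algebraic difference equation with real steps.

More generally, take any polynomial identity over $\mathcal D$ among real translates of $F_\alpha$ and their derivatives. Eliminate the $x$-derivatives by means of (2) and its derivatives. By Theorem 1 the result is $0=0$. In this sense (2) is the only equation that $F_\alpha$ satisfies.

**b) Left large deviations of $x_{\max}$.** Define

$$
\Omega(t)=\frac{\big(A(\alpha)/2\alpha\big)^t}{\Gamma(t+1)^2}\,\exp\Big(-\frac{8\alpha^2}{3}t^3+\frac{2\alpha^2}{3}t\Big). \tag{4}
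$$

> **Theorem 2.** Fix $\alpha>0$. There is an entire function $\Theta$ of period 1, positive on $\mathbb R$, such that
> $$F_\alpha(2\alpha-4\alpha t)=\Omega(t)\big[\Theta(t)+O(t^{-1}\ln t)\big],\qquad t\to+\infty. \tag{5}$$
> For some $c>0$ and all large $r$, $\max_{|t|\le r}|\Theta(t)|\ge e^{cr^3}$. Moreover, there is $\theta\in(0,1)$ such that, uniformly for $N\ge1$ and $|w|\le2\alpha$,
> $$Q(w,N)=F_\alpha(2\alpha-4\alpha t)\big[1+O(\theta^{N-t})\big],\qquad t=\frac{N(2\alpha-w)}{4\alpha}. \tag{6}$$

The growth bound shows that $\Theta$ is not a constant, a trigonometric polynomial or a Jacobi theta function. In (6), $t$ is the charge displaced by a wall at $w$. For fixed $|w|<2\alpha$, Stirling's formula gives

$$
\begin{aligned}
\ln Q(w,N)={}&-N^3\frac{(2\alpha-w)^3}{24\alpha}-2t\ln t+\Big(2+\frac{2\alpha^2}{3}+\ln\frac{A(\alpha)}{2\alpha}\Big)t\\
&-\ln(2\pi t)+\ln\Theta(t)+O\Big(\frac{\ln N}{N}\Big).
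\end{aligned}\tag{7}
$$

The first term was found in [4, 5], with an error $O(N^2)$. By (7), the true order of that error is $N\ln N$. If $w/\alpha$ is irrational, the limit points of $\ln\Theta(t)$ fill an interval. In that case no expansion in powers of $N$ and $\ln N$ with fixed coefficients can reach accuracy $o(1)$.

**c) Free energy.** Up to an additive constant, $\ln A(\alpha)$ is the free energy per particle, measured from the ground state.

> **Theorem 3.** The functions $A(\alpha)$ and $\ln A(\alpha)$ are hypertranscendental on every interval of $(0,\infty)$.

**d) Gaps and index.** The scaling functions of the edge gap [5], the bulk gap [8] and the index [5] can be written, respectively, as

$$
\begin{aligned}
h_\alpha(z)&=A(\alpha)\int e^{-(y+z-4\alpha)^2/2}F_\alpha'(y)\,dy,\\
H_\alpha(z)&\propto\int F_\alpha'(y)\,F_\alpha'(4\alpha-z-y)\,dy,\\
f_\alpha(z)&\propto F_\alpha(2\alpha+z)\,F_\alpha(2\alpha-z).
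\end{aligned}\tag{8}
$$

The gap densities are supported on $z>0$. All three formulas define entire functions.

> **Theorem 4.** For every $\alpha>0$, the functions $h_\alpha$, $H_\alpha$ and $f_\alpha$ are hypertranscendental.

## 3. Basic properties of the jellium: a hard-rod series

Write $a=4\alpha$, $\varphi(x)=e^{-x^2/2}$, $F=F_\alpha$ and $A=A(\alpha)$. Ordering the particles gives the exact formula [5, Section 4]

$$
Q(w,N)=\frac{D_N(x)}{D_N(\infty)},\qquad D_N=\mathcal T^N1,\qquad (\mathcal Tu)(x)=\int_{-\infty}^x\varphi(y)u(y+a)\,dy, \tag{9}
$$

where $x=N(w-2\alpha)+2\alpha$. Transfer-operator analysis of the jellium is classical [6, 16]. We derive the form of it that we need.

A *Gaussian* will mean a function $c\,e^{-p(x+b)^2}$ with $c,p>0$ and $b\in\mathbb R$. For Gaussians $\gamma_1,\dots,\gamma_n$ set

$$
[\gamma_1|\cdots|\gamma_n](x)=\int_{0<s_1<\dots<s_n}\prod_{i=1}^n\gamma_i(x+s_i)\,ds. \tag{10}
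$$

The empty bracket is 1. These functions are entire, and $[\gamma_1|\cdots|\gamma_n]'=-\gamma_1[\gamma_2|\cdots|\gamma_n]$.

Let $I_n=[\varphi(\cdot)|\varphi(\cdot+a)|\cdots|\varphi(\cdot+(n-1)a)]$. For real $x$, this is the integral of $\prod_k\varphi(u_k)$ over $u_1>x$ and $u_{k+1}>u_k+a$. It is therefore a partition function of hard rods of length $a$. Substituting $u_k=y_k+(k-\frac{n+1}2)a$ gives $I_n(-\infty)=(2\pi)^{n/2}P_n(a)$, where

$$
P_n(a)=e^{-\nu_na^2}\int_{y_1<\dots<y_n}e^{-\frac a2\sum_{j<k}(y_k-y_j)}\prod_k\frac{\varphi(y_k)\,dy_k}{\sqrt{2\pi}},\qquad \nu_n=\frac{n^3-n}{24}. \tag{11}
$$

Taking absolute values in (10) and (11), we obtain

$$
\begin{aligned}
|P_n(a)|&\le |e^{-\nu_na^2}|/n! &&(\operatorname{Re}a\ge0),\\
|I_n(x;a)|&\le e^{\frac12\sum_{k=0}^{n-1}(\operatorname{Im}x+k\operatorname{Im}a)^2}I_n(\operatorname{Re}x;\operatorname{Re}a),\\
|I_n(x)|&\le|\varphi(x)|^nI_n(0) &&(\operatorname{Re}x\ge0,\ a>0).
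\end{aligned}\tag{12}
$$

Hence the series

$$
\Xi(x,z)=\sum_{n\ge0}(-z)^nI_n(x),\qquad \Delta(z)=\Xi(-\infty,z) \tag{13}
$$

are holomorphic in $x$, $z$ and $a$ for $|\operatorname{Im}a|<\frac12\operatorname{Re}a$. For $a>0$ and bounded $z$, $\Xi$ is bounded on horizontal strips. Also $\partial_x\Xi(x,z)=z\varphi(x)\Xi(x+a,z)$ and $\Xi(+\infty,z)=1$.

**Lemma 1.** *The function $\Delta$ has a simple zero $A>0$, real-analytic in $a$, and no other zero in $|z|\le A$. The function $F=\Xi(\cdot,A)$ is a strictly positive distribution function solving (2). For some $\kappa>0$ and $\theta\in(0,1)$,*

$$
\sup_{x\in\mathbb R}\big|A^ND_N(x)-\kappa F(x)\big|=O(\theta^N). \tag{14}
$$

*Proof.* Integration gives $\Xi=\Delta+z\mathcal T\Xi$. Therefore, for small $z$,

$$
\sum_{N\ge0}z^ND_N(x)=\Xi(x,z)/\Delta(z). \tag{15}
$$

Let $A$ be the radius of convergence at $x=\infty$. It is finite, because $D_N(\infty)\ge(\int_0^a\varphi)^N$. By Pringsheim's theorem $\Delta(A)=0$, and $\Delta$ has no zero in $|z|<A$.

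Letting $z\uparrow A$ in (15) shows that $F\ge0$. Since $F$ solves (2), it increases from 0 to 1. If it vanished on $(-\infty,x_0]$, then by (2) it would vanish on $(-\infty,x_0+a]$, and hence everywhere. So $F>0$.

Marking one rod gives $nI_n(-\infty)=\sum_{j+k=n-1}\int\varphi(y)I_j(a-y)I_k(a+y)\,dy$. Consequently

$$\Delta'(A)=-\int\varphi(y)F(a-y)F(a+y)\,dy<0.$$

Now suppose that $\Delta(z)=0$ and $|z|=A$. Then $u=\Xi(\cdot,z)$ satisfies $u=z\mathcal Tu$, so $|u|\le A\mathcal T|u|$. The strictly positive functional $\Lambda(v)=\int\varphi(y)F(a-y)v(y+a)\,dy$ satisfies $A\Lambda(\mathcal Tv)=\Lambda(v)$, by Fubini's theorem and (2). Hence $|u|=A\mathcal T|u|$. Equality at $x=\infty$ forces $u$ to have constant phase, and so $z=A$.

Equation (14) follows from (15) by taking the residue at $A$, with $\kappa=-1/(A\Delta'(A))$. Analyticity in $a$ follows from Rouché's theorem and the implicit function theorem. ∎

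*Remark.* For increasing $u_i$, the rows of the matrix $[\mathbf 1(u_j<u_i+a)]$ are initial segments of ones. Its determinant is therefore the hard-core indicator, as in the theory of one-dependent processes [17]. Thus $F_\alpha(x)$ is the Fredholm series $\det(1-A\mathcal K)$ on $(x,\infty)$, with kernel $\mathcal K(u,v)=\sqrt{\varphi(u)\varphi(v)}\,\mathbf 1(v<u+a)$. It shares this feature with the TW law.

## 4. Iterated integrals of Gaussians

Let $K\subset\mathcal D$ be the differential field generated over $\mathbb C$ by $x$ and all Gaussians. The Gaussians with $c=1$ will be called *letters*, so that (10) assigns a function to each *word*. Products of these functions obey the shuffle rule: $[W][W']$ is the sum of $[W'']$ over all interleavings $W''$ of $W$ and $W'$.

We use two published results.

- *Deneufchâtel, Duchamp, Minh and Solomon* [10, Theorem 1]. Let $K$ be a differential subfield of a commutative differential $\mathbb C$-algebra with constants $\mathbb C$. Suppose that $S_\emptyset=1$ and $S_{\gamma W}'=u_\gamma S_W$, with $u_\gamma\in K$. If no nontrivial $\mathbb C$-linear combination of the $u_\gamma$ is the derivative of an element of $K$, then the $S_W$ are linearly independent over $K$.
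- *Radford* [11]. In characteristic zero, the shuffle algebra on a totally ordered alphabet is the polynomial algebra on its Lyndon words. These are the nonempty words that are lexicographically smaller than all their proper nonempty suffixes.

**Lemma 2.** *The integrals of distinct words are linearly independent over $K$. For any total order on the letters, the integrals of the nonempty strictly increasing words are algebraically independent over $K$.*

*Proof.* Strictly increasing words are Lyndon words. It therefore suffices to show that no nontrivial combination $\sum c_i[\gamma_i]$ of distinct letters lies in $K$.

Keep the dominant exponential in a numerator and a denominator. This shows that every nonzero element of $K$ has the form $e^{qx^2+\lambda x}R(x)(1+O(e^{-\epsilon x}))$ as $x\to+\infty$, with $q,\lambda$ real, $R$ rational and $\epsilon>0$.

On the other hand, $\sum c_i[\gamma_i]=c_1[\gamma_1](1+O(e^{-\epsilon x}))$, where $\gamma_1=e^{-p(x+b)^2}$ is the dominant letter, and

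$$\frac{[\gamma_1]}{\gamma_1}\sim\sum_{k\ge0}\frac{(-1)^k(2k-1)!!}{(2p)^{k+1}(x+b)^{2k+1}}.$$

This series diverges, so it is not the expansion of a rational function. ∎

Say that an entire function $f$ has *weight* $p\ge0$ if $|f(x)e^{px^2}|\le Ce^{C|x|}$ on $\operatorname{Re}x\ge0$, for some $C$. Weights add under multiplication. Polynomials have weight 0, and $e^{-p(x+b)^2}$ has weight $p$. Since $|e^{-2pxs}|\le1$ for $s\ge0$, the function (10) has as its weight the sum of the weights of the $\gamma_i$. Its derivatives have the same weight.

**Lemma 3.** *If $f$ has weight $p$, and $f(x)=O(e^{-qx^2})$ as $x\to+\infty$ for some $q>p$, then $f=0$.*

*Proof.* For $x$ in the first quadrant, put $\zeta=x^2$ and $G(\zeta)=f(x)\exp(px^2-2Ce^{-i\pi/4}x)$. Then $G$ is bounded and holomorphic in the upper half-plane, and continuous up to the boundary. Such a function either vanishes identically or satisfies $\int_{\mathbb R}\ln|G(\zeta)|\,(1+\zeta^2)^{-1}d\zeta>-\infty$ [18, Chapter II]. Exponential decay as $\zeta\to+\infty$ excludes the second case. ∎

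The next lemma reduces the independence of infinite series to the independence of one term from each.

**Lemma 4.** *Let $\mathcal S$ be a set of functions, each having a weight. Let $G_1,\dots,G_m$ be analytic on a half-line, with*

$$G_i=S_i+T_i+O(e^{-q_ix^2}),\qquad x\to+\infty,$$

*where $S_i\in\mathbb C[\mathcal S]$ and $T_i$ has weight $p_i<q_i$. If the $T_i$ are algebraically independent over $K(\mathcal S)$, then the $G_i$ are algebraically independent over $K$.*

*Proof.* Suppose that $R(G_1,\dots,G_m)=0$ with $R\ne0$. Clear denominators and put $\tilde R(Y)=R(S+Y)\neq0$. Each coefficient of $\tilde R$ is a finite sum of elements of $K(\mathcal S)$ that have weights.

Give $Y_i$ the weight $p_i$ and group terms by total weight, so that $\tilde R=\sum_\nu\tilde R_\nu$. Let $\nu$ be the least weight with $\tilde R_\nu\ne0$. For some $\delta>0$,

$$0=\tilde R(G-S)=\tilde R_\nu(T)+O\big(e^{-(\nu+\delta)x^2}\big).$$

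The function $\tilde R_\nu(T)$ has weight $\nu$, so it vanishes by Lemma 3. This contradicts the independence of the $T_i$. ∎

Finally, we need the dependence on the coupling. Fix $b\in\mathbb R$. To an interval $J$ of $p$ consecutive integers, with mean $\bar J$, attach the letter $\chi_J=e^{-p(x+b+a\bar J)^2/2}$. Then $\partial_a\chi_J=\bar J\chi_J'$. For adjacent intervals $J<J'$ of sizes $p$ and $q$,

$$\bar J'-\bar J=\frac{p+q}2,\qquad \chi_J\chi_{J'}=e^{-pq(p+q)a^2/8}\chi_{J\cup J'}.$$

Write $[J_1|\cdots|J_l]$ for the integral of the word attached to consecutive intervals of sizes $p_1,\dots,p_l$. Differentiate it in $a$, and integrate each $\chi'_{J_i}$ between the neighbouring integration variables. This gives

$$
\begin{aligned}
\partial_a[J_1|\cdots|J_l]={}&-\bar J_1\chi_{J_1}[J_2|\cdots|J_l]\\
&-\sum_{i<l}\frac{p_i+p_{i+1}}2\,e^{-p_ip_{i+1}(p_i+p_{i+1})a^2/8}\,[J_1|\cdots|J_i\cup J_{i+1}|\cdots|J_l].
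\end{aligned}\tag{16}
$$

Thus $\partial_a$ either deletes the first interval or merges two neighbours. Every merger has a negative coefficient.

## 5. Distribution of $x_{\max}$

### 5.1 Typical fluctuations: proof of Theorem 1

Put $G_{r,b}(x)=\partial_a^rF(x+b)$, with $b$ held fixed in the differentiation. By (13),

$$
G_{r,b}=\sum_{n\ge0}T_{r,b,n},\qquad T_{r,b,n}=\partial_a^r\big[(-A)^nI_n(x+b)\big]. \tag{17}
$$

By (16), $T_{r,b,n}$ has weight $n/2$. The sum of the terms after the $n$th is $O(e^{-qx^2})$ for every $q<(n+1)/2$. Indeed, for $r=0$ this follows from (12), uniformly in a complex neighbourhood of $a$. Cauchy's estimate in $a$ then gives it for every $r$.

From now on $a$ is fixed. Call $b+aJ$ a *block*. The letter $\chi_J$ depends only on this block, and determines it. Order the letters $e^{-p(x+c)^2}$ lexicographically by $(c,p)$. Words made of consecutive blocks are then strictly increasing, so their integrals are algebraically independent over $K$.

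By (16), $T_{r,b,n}$ is a $K$-linear combination of 1 and of such integrals. Each word that occurs

- has at least $n-r$ blocks,
- starts at a point $\ge b$,
- ends at the point $b+(n-1)a$.

*Independence over $K$.* Take finitely many distinct pairs $(r_i,b_i)$. For large $M$, choose $n_i>r_i$ with $b_i+(n_i-1)a\in[M,M+a)$. Set

$$T_i=T_{r_i,b_i,n_i},\qquad \mathcal S=\{T_{r_i,b_i,n}:\ n<n_i\}.$$

The words in $\mathcal S$ end before $M$, and those in the $T_i$ do not. Hence the $T_i$ are affine forms, with coefficients in $K$, in variables that are algebraically independent over $K(\mathcal S)$. It suffices to show that their linear parts are linearly independent.

Let $W_i$ be the word with first block $\{b_i,b_i+a,\dots,b_i+r_ia\}$, followed by singletons up to $b_i+(n_i-1)a$. It arises in $T_i$ only through $r_i$ mergers. All these contributions have the same sign, so its coefficient is nonzero.

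Suppose that $W_i$ also occurs in $T_k$. The three properties above give $b_i-b_k=(n_k-n_i)a\ge0$ and $n_i-r_i\ge n_k-r_k$. Therefore

$$r_k\ge r_i+(b_i-b_k)/a,$$

so either $k=i$ or $r_k>r_i$. The matrix of coefficients of the $W_i$ in the $T_k$ is thus triangular with nonzero diagonal. By Lemma 4, the $G_{r,b}$ are algebraically independent over $K$.

*Independence over $\mathcal D$.* Differentiate (2) $r$ times in $a$. By induction on $r$, the difference

$$\partial_xG_{r,b}-A\varphi(x+b)\,G_{r,b+a}$$

is a $K$-linear combination of functions $G_{r',b+ka}$ with $r'<r$ and $k\ge1$.

Fix $r_0$, and finitely many reals $\beta_i$ that are distinct modulo $a$. It follows that the two families

$$\{G_{r,\beta_i+ka}\}\quad\text{and}\quad\{\partial_x^kG_{r,\beta_i}\}\qquad(r\le r_0,\ k\ge0)$$

are related by a $K$-linear transformation. It is triangular for the lexicographic order on $(r,k)$ and has nonzero diagonal, so it is invertible.

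The first family is algebraically independent over $K$, hence so is the second. In other words, the finitely many functions $G_{r,\beta_i}$ are differentially independent over $K$. Differential transcendence degree is additive in towers [19, Chapter II], and it is zero for $\mathcal D/K$. These functions therefore remain differentially independent over $\mathcal D$. So both families are algebraically independent over $\mathcal D$. Any finite set of pairs $(r,b)$ is covered by some choice of $r_0$ and the $\beta_i$. ∎

### 5.2 Atypical fluctuations: proof of Theorem 2

Put $U(t)=F(a/2-at)$ and $v(t)=aA\,\varphi(a/2-at)$. Equation (2) becomes

$$
U'(t)=-v(t)\,U(t-1). \tag{18}
$$

Directly from (4),

$$
v(t)\,\Omega(t-1)=\frac{a^2t^2}{2}\,\Omega(t),\qquad \frac{\Omega'(t)}{\Omega(t)}=-\frac{a^2t^2}{2}+\ell(t), \tag{19}
$$

where $\ell(t)=\ln(2A/a)+a^2/24-2\Gamma'(t+1)/\Gamma(t+1)$. For large $t$ with $|\arg t|\le5\pi/6$, we have $\ell(t)=O(\ln|t|)$. The ratio $g=U/\Omega$ satisfies the exact recursion

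$$
g(t-1)=g(t)-\frac{2}{a^2t^2}\big[g'(t)+\ell(t)g(t)\big]. \tag{20}
$$

**Bounds in half-strips.** Let $t=s+iy$ with $|y|\le Y$. In this strip $U$ is bounded. It tends to zero as $s\to+\infty$, because it does so on the real axis and $U'\to0$ uniformly by (18). Hence

$$|U(s+iy)|\le\int_s^\infty|v(\sigma+iy)|\,|U(\sigma-1+iy)|\,d\sigma,$$

with equality when $y=0$.

Set $M_\pm(s)=|\Omega(s+iy)|\exp(\mp s^{-1/2})$. By (19), uniformly in $|y|\le Y$,

$$
-\frac{M_\pm'(s)}{M_\pm(s)}=\frac{a^2s^2}{2}\Big(1+O\Big(\frac{\ln s}{s^2}\Big)\Big),\qquad
|v(t)|\frac{M_\pm(s-1)}{M_\pm(s)}=\frac{a^2s^2}{2}\Big(1\mp\frac1{2s^{3/2}}+O(s^{-2})\Big).
$$

Thus, for $s\ge s_0$,

$$M_+(s)\ge\int_s^\infty|v|\,M_+(\sigma-1)\,d\sigma,\qquad M_-(s)\le\int_s^\infty|v|\,M_-(\sigma-1)\,d\sigma.$$

Increase $s_0$ so that $\int_{s_0}^\infty|v|\,d\sigma\le\frac12$. Choose $C$ such that $|U|\le CM_+$ for $s_0-1\le s\le s_0$. The finite number $\mu=\sup_{s\ge s_0-1}(|U|-CM_+)_+$ then satisfies $\mu\le\mu/2$, so $\mu=0$.

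Therefore $g$ is bounded in the half-strip $s\ge s_0$, $|y|\le Y$. On the real axis, the same argument applied to $cM_--U$, with $c>0$ small, bounds $g$ below by a positive constant.

**The periodic limit.** Cauchy's estimate bounds $g'$ in half-strips. By (20), $g(t)-g(t-1)=O(s^{-2}\ln s)$ there. Hence

$$\Theta(t)=\lim_{j\to\infty}g(t+j)$$

exists locally uniformly on $\mathbb C$. It is entire, has period 1 and is positive on $\mathbb R$. Summing the errors gives (5).

**Growth of $\Theta$.** Let $x=Re^{i\pi/5}$ and $t_0=\frac12-x/a$, with $R\to\infty$. On this ray $\varphi(x)\to0$, so $F(x)\to1$ by (12). However,

$$\ln|\Omega(t_0)|=\frac{R^3\cos(3\pi/5)}{6a}+O(R^2),$$

and the cosine is negative. Hence $|g(t_0)|\ge e^{cR^3}$ for some $c>0$.

We now run (20) backwards from $+\infty$ to $t_0$, using Ovsyannikov's device of shrinking discs. On $|\zeta|\le1$ put $g_j(\zeta)=g(t_0+j+\zeta)$. Then $g_{j-1}=(1+B_j)g_j$, where

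$$B_jf=-\frac{2}{a^2t^2}\big(f'+\ell(t)f\big),\qquad t=t_0+j+\zeta.$$

Let $\|\cdot\|_r$ be the supremum norm on $|\zeta|\le r$. For $0\le r<r'\le1$, Cauchy's estimate gives

$$\|B_jf\|_r\le\frac{\epsilon_j}{r'-r}\|f\|_{r'},\qquad \epsilon_j=O\Big(\frac{\ln(R+j)}{(R+j)^2}\Big).$$

In particular, $\epsilon=\sum_{j\geq1}\epsilon_j$ tends to 0 as $R\to\infty$.

Expand $g_0=(1+B_1)\cdots(1+B_L)g_L$. In a term containing $p$ operators, shrink the radius by $1/p$ at each step. For large $R$ this yields

$$|g(t_0)|\le\sum_{p\ge0}\frac{p^p\epsilon^p}{p!}\,\|g_L\|_1\le\sum_{p\ge0}(e\epsilon)^p\,\|g_L\|_1\le2\|g_L\|_1.$$

Letting $L\to\infty$, we find $\max_{|\zeta|\le1}|\Theta(t_0+\zeta)|\ge\frac12e^{cR^3}$. This is the asserted growth.

**Finite $N$.** Let $0\le t\le N$, $x=a/2-at$ and $m=\lfloor t\rfloor$. Then

$$(\mathcal T^mu)(x)=\int_{0<s_1<\dots<s_m}\prod_{k=1}^m\varphi\big(a(t-k+\tfrac12)+s_k\big)\;u(X)\,ds,\qquad X=x+ma-s_m,$$

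with the convention $s_0=0$. Let $\mathbb E$ denote expectation under the probability density proportional to this product. Since $F=A^m\mathcal T^mF$, (14) gives

$$
\frac{A^ND_N(x)}{F(x)}=\frac{\mathbb E\,[A^{N-m}D_{N-m}(X)]}{\mathbb E\,F(X)}=\kappa+\frac{O(\theta^{N-m})}{\mathbb E\,F(X)}. \tag{21}
$$

It remains to bound $\mathbb EF(X)$ below. In the increments $s_j-s_{j-1}$, the density is that of independent exponential variables, reweighted by the decreasing function $\exp(-\frac12\sum_ks_k^2)$. The $j$th rate is

$$a\sum_{k=j}^m\big(t-k+\tfrac12\big)\ge\frac a2(m-j+1)^2.$$

By Harris's inequality [20], an increasing and a decreasing function of independent variables are negatively correlated. The reweighting can therefore only lower the mean of $s_m$, so $\mathbb Es_m\le\pi^2/(3a)$. Since $x+ma\ge-a/2$, Markov's inequality gives

$$\mathbb EF(X)\ge\tfrac12F\Big(-\frac a2-\frac{2\pi^2}{3a}\Big)>0.$$

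Dividing (21) by $A^ND_N(\infty)=\kappa+O(\theta^N)$ proves (6). ∎

## 6. Free energy: proof of Theorem 3

Here we apply Section 4 with $a$ as the independent variable.

**The $P_n$ as iterated integrals.** Evaluate $[J_1|\cdots|J_l]$ at $x=-\infty$ and divide by $\prod_i\sqrt{2\pi/p_i}$. The result is the probability that independent normal variables, with means $-a\bar J_i$ and variances $1/p_i$, are in increasing order. It equals 1 if $l=1$, and tends to 0 as $a\to\infty$ if $l\ge2$. For $n$ singletons it equals $P_n(a)$.

At $x=-\infty$ the first term of (16) is absent. After the normalisation, a merger of sizes $p$ and $q$ has coefficient $-\eta_{p,q}$, where

$$\eta_{p,q}(a)=\sqrt{\frac{pq(p+q)}{8\pi}}\;e^{-pq(p+q)a^2/8}.$$

Integrating repeatedly from $a$ to $\infty$, we obtain

$$
P_n=\sum[\eta^{(1)}|\cdots|\eta^{(n-1)}]. \tag{22}
$$

The sum runs over the $(n-1)!$ orders in which $n$ consecutive singletons can be merged into one interval, and $\eta^{(i)}$ is the Gaussian of the $i$th merger.

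**Independence of the derivatives of $P_n$.** Fix $m\ge1$, and take $n=2k$ with $k>m^2$. Let $\mathcal S$ consist of $P_2,\dots,P_{n-1}$ and all their derivatives. We claim that $P_n,P_n',\dots,P_n^{(m)}$ are algebraically independent over $K(\mathcal S)$.

For $0\le d\le m$, let $\omega_d$ be the letter proportional to $\eta_{k-d,k+d}$. For this letter,

$$pq(p+q)=2k(k^2-d^2)>(n-1)^3/4.$$

Hence $\omega_d$ does not occur in $P_j$ for $j<n$. In $P_n$ it occurs only as the last letter, and exactly when the last merger joins intervals of sizes $k-d$ and $k+d$.

On the $K$-span of the iterated integrals, define a $K$-linear map $\delta_d$ by $\delta_d[W\omega_d]=[W]$, and by zero on all other words. It is well defined by Lemma 2. It is a derivation by the shuffle rule (compare [10, Section 4]), so it extends to the fraction field. It commutes with $d/da$, which acts on the first letter. It therefore vanishes on $K(\mathcal S)$.

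The mergers before the last one form an arbitrary interleaving of a merger order for the left interval and one for the right interval. By (22) and the shuffle rule,

$$\delta_dP_n=c_d\,P_{k-d}P_{k+d},\qquad c_d>0.$$

These nonzero functions have the distinct weights $2\nu_k+kd^2/4$. By Lemma 3 they are linearly independent over $\mathbb C$. Their Wronskian, which is $\det[\delta_dP_n^{(i)}]_{0\le d,i\le m}$, is therefore nonzero.

Suppose that $R(P_n,\dots,P_n^{(m)})=0$ is a nontrivial relation over $K(\mathcal S)$ of least degree. Apply each $\delta_d$ and invert this matrix. Every partial derivative of $R$ then gives a relation of lower degree, so $R$ is constant. This contradiction proves the claim.

**Expansion of the eigenvalue.** By Lemma 1, $y=\sqrt{2\pi}A$ is the root of least modulus of

$$y=1+\sum_{j\ge2}(-y)^jP_j(a).$$

Let $|\operatorname{Im}a|\le1$ with $\operatorname{Re}a$ large, and put $\varepsilon=|e^{-a^2/4}|$. By (12), $|P_j|\le\varepsilon^{4\nu_j}/j!$, and the exponents $4\nu_j$ are increasing positive integers.

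By Rouché's theorem there is exactly one root in $|y|<2$, and it is holomorphic in $a$. On this disc the right side is $1+O(\varepsilon)$ and has Lipschitz constant $O(\varepsilon)$. Iterate it $4\nu_n$ times from $y=1$, and discard the monomials of weight greater than $\nu_n$. This gives a polynomial $\Pi$ with

$$
y=\Pi(P_2,\dots,P_{n-1})+(-1)^nP_n+O(\varepsilon^{4\nu_n+1}). \tag{23}
$$

By Cauchy's estimate, (23) can be differentiated $m$ times on the real axis, with errors $O(e^{-qa^2})$ for some $q>\nu_n$. Lemma 4, with $T_i=(-1)^nP_n^{(i)}$, now shows that $y,y',\dots,y^{(m)}$ are algebraically independent over $K$.

Since $m$ is arbitrary, $A$ is hypertranscendental near $+\infty$. An equation on any other interval would extend there by analyticity. If $\ln A$ were differentially algebraic, its exponential would be too. ∎

## 7. Distribution of the gaps

We prove Theorem 4 for $h_\alpha$ and $H_\alpha$. Both cases rest on the following lemma.

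**Lemma 5.** *Let $\gamma_1,\gamma_2,\dots$ be pairwise non-proportional Gaussians. Let $G_1,G_2,\dots$ be entire functions with $G_j'=\gamma_jG_{j+1}$ and $G_j(+\infty)=1$. Then $G_1$ is hypertranscendental.*

*Proof.* Repeated integration from $+\infty$ gives, for $i\le m$,

$$G_i=1+\sum_{j=i}^m(-1)^{j-i+1}[\gamma_i|\cdots|\gamma_j]+O\big([\gamma_i|\cdots|\gamma_{m+1}]\big).$$

Order the letters so that $\gamma_1<\gamma_2<\cdots$. Let $T_i$ be the term with $j=m$, and let $\mathcal S$ consist of the terms with $j<m$. By Lemmas 2 and 4, $G_1,\dots,G_m$ are algebraically independent over $K$. They all lie in $K(G_1,G_1',\dots)$. This field therefore has infinite transcendence degree over $K$, which is impossible if $G_1$ is differentially algebraic. ∎

### 7.1 The gap at the edge

For $j\ge1$ define

$$\psi_j(u,y)=\varphi(y-u)\prod_{k=0}^{j-1}\varphi(y+ka),\qquad Z_j(u)=\int\psi_j\,dy,\qquad G_j(u)=\frac1{Z_j(u)}\int\psi_j\,F(y+ja)\,dy.$$

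The function $Z_j$ is a Gaussian of weight $j/(2j+2)<\frac12$. As a function of $y$, $\psi_j/Z_j$ is a normal density with variance $1/(j+1)$ and mean $u/(j+1)+\text{const}$. Hence $G_j(+\infty)=1$, and (2) gives

$$
G_j'=\frac1{(j+1)Z_j}\int\psi_j\,F'(y+ja)\,dy=\gamma_jG_{j+1},\qquad \gamma_j=\frac{A\,Z_{j+1}}{(j+1)Z_j}. \tag{24}
$$

The $\gamma_j$ are Gaussians with the distinct weights $1/[2(j+1)(j+2)]$. By Lemma 5, $G_1$ is hypertranscendental. So is $h_\alpha$, because $h_\alpha(a-u)=A^2Z_1(u)G_1(u)$.

### 7.2 The gap in the bulk

By (8), $H_\alpha(a-u)$ is a constant multiple of the convolution $(F'*F')(u)$. Write $F'=A\varphi-\rho$, where $\rho(y)=A\varphi(y)[1-F(y+a)]$. Since $\varphi*\varphi=Z_1$ and $\varphi*F'=AZ_1G_1$,

$$F'*F'=A^2Z_1(2\tilde G_1-1),\qquad \tilde G_1=G_1+\frac{\rho*\rho}{2A^2Z_1}.$$

By (2), every derivative of $\rho$ is integrable, and is $O(e^{-qy^2})$ on $y\ge0$ for every $q<1$. Split the convolution at $y=0$ and $y=u$, and use $y^2+(u-y)^2\ge u^2/2$. It follows that every derivative of $\rho*\rho$ is $O(e^{-qu^2})$ as $u\to+\infty$, for every $q<\frac12$.

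Define $\tilde G_{j+1}=\tilde G_j'/\gamma_j$. By induction using (24), $Z_j(\tilde G_j-G_j)$ is a finite combination of derivatives of $\rho*\rho$ with polynomial coefficients. Since $Z_j$ has weight less than $\frac12$, we get $\tilde G_j(+\infty)=1$. Lemma 5 applies to $\tilde G_1$, and so $H_\alpha$ is hypertranscendental.

## 8. Index distribution

### 8.1 Typical fluctuations

Let $f(x)=F(x)F(a-x)$, a constant multiple of $f_\alpha(x-a/2)$. By (2),

$$f'(x)=A\varphi(x)F(x+a)F(a-x)-A\varphi(x-a)F(x)F(2a-x).$$

Substituting $F(a-x)=f(x)/F(x)$ and $F(2a-x)=f(x-a)/F(x-a)$ gives

$$
f'(x)\,F(x)F(x-a)=A\varphi(x)f(x)\,F(x+a)F(x-a)-A\varphi(x-a)f(x-a)\,F(x)^2. \tag{25}
$$

If $f$ belonged to $\mathcal D$, this would be a nontrivial quadratic relation over $\mathcal D$ among $F(x-a)$, $F(x)$ and $F(x+a)$. Theorem 1 excludes it. This completes the proof of Theorem 4. ∎

### 8.2 Atypical fluctuations

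Theorem 2 also sharpens the large deviations of the number $N_+$ of particles on the positive half-line. Put $t=N_+-N/2$. For $1<N_+<N$, the exact factorisation in [5, Section 6] reads

$$P_I(N_+,N)=\frac{D_{N-N_+}(a/2+at)\,D_{N_+}(a/2-at)}{D_N(\infty)}.$$

Apply (14) to the first factor and the denominator, and (21) and (5) to the second factor. As $t\to\infty$ and $N-N_+\to\infty$, we obtain

$$
P_I(N_+,N)=\kappa\,\Theta(N/2)\,\Omega(t)\,[1+o(1)]. \tag{26}
$$

The leading exponent $-8\alpha^2t^3/3$ is the one found in [5]. Here the periodic factor depends only on the parity of $N$.

## 9. Conclusions

For the harmonically confined jellium, the characterisation of the edge law in [4, 5] cannot be reduced to an algebraic differential equation, at any coupling. The same is true of the gap and index scaling functions, and of the free energy as a function of the coupling. These results do not exclude infinite representations, and (13) is one. The left large deviations inside the support can be refined to relative error $o(1)$, but only by including a non-constant periodic function.

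We have not determined the Fourier coefficients of $\Theta$, or the size of its oscillation as $\alpha\to0$. It would also be interesting to describe the window $N-t=O(1)$, which contains the condensation transition found in [5] and where the error bound in (6) is no longer small.
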